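\documentclass[11pt]{article}
\usepackage{indentfirst}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{cite}

\newenvironment{mysummary}[1]{%
    \leftskip=2.5em \rightskip=2.5em
    \noindent\small{\bfseries #1}}
    {\par\medskip}
\renewenvironment{abstract}{\begin{mysummary}{Abstract:}}{\end{mysummary}}
\newenvironment{keywords}{\begin{mysummary}{Key words:}}{\end{mysummary}\medskip}
\newenvironment{proof}{\par{\itshape Proof}.\ }
    {\hfill\raisebox{.56ex}{\fbox{}}\par}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{myremark}{\indent Remark}
\newenvironment{remark}{\begin{myremark}\normalfont}{\end{myremark}}
\newcommand{\Un}{U_{n}^{\mathrm{nest}}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}

\title{Time-Varying Gain Errors Make the Least Peak Control of an $n$-Stage Integrator Cascade Grow Like $\exp(\Theta(n^{2}))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

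\begin{document}
\maketitle

\begin{abstract}
The least peak control that keeps the output of an $n$-stage integrator cascade in the unit ball against a unit disturbance is studied. Every stage has a relative gain error of size at most $\delta<1$, which may vary arbitrarily in time, and all causal controllers are admitted. For $\delta=0$ the logarithm of the least peak is $n\log n+O(n)$. For every fixed $\delta>0$ it is shown to be of order $n^{2}$. It is asymptotic to $n\log n+\pi^{2}n^{2}/(16\log(1/\delta))$ as $n\to\infty$ and $\delta\to0$, and to $\frac12n(n+1)\log\frac{1}{1-\delta}$ as $\delta\to1$. Nested proportional loops with explicit gains attain both asymptotics. Hence no integrated design improves on such loops at the leading logarithmic order in these two limits. The same least peak governs nonlinear strict-feedback cascades with linearly bounded drift in the limit of small output tolerance.
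\end{abstract}
\begin{keywords}
Integrated design; Nested loops; Small-gain theorem; Peaking; Fundamental limitation; Robustness.
\end{keywords}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lcl@{}}
$n,\ m$ &=& number of stages, dimension of each stage\\
$x_{0},\ u=x_{n}$ &=& regulated output, control input\\
$x_{i}^{*},\ K_{i}$ &=& command for $x_{i}$, gain of loop $i$\\
$G_{i},\ d$ &=& uncertain gain of stage $i$, disturbance\\
$\delta$ &=& bound on the gain errors\\
$\ell,\ \eta$ &=& $\log(1/\delta)$, $1-\delta$ (logarithms are natural)\\
$M_{i}$ &=& worst-case peak of $x_{i}$ under a given controller\\
$U_{n}(\delta)$ &=& least peak control over all causal controllers\\
$\Un(\delta)$ &=& least peak control over nested proportional laws\\
$\|\cdot\|,\ \hat{y}$ &=& Euclidean or induced norm, Laplace transform of $y$
\end{tabular}

\section{Introduction}
A cascade is traditionally controlled by nested loops. Each loop sends a command to the next, and each inner loop is made faster than the loop around it. The overall gain is the product of the loop gains, so a fixed ratio between neighbouring loops produces an overall gain of order $\exp(\Theta(n^{2}))$ for $n$ stages. Integrated design treats the cascade as one system, and one of its hopes is to avoid this separation of time scales. It is therefore natural to ask how much any integrated design can save.

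Many designs are available. Backstepping \cite{KKK} differentiates the commands repeatedly, which causes the ``explosion of complexity''. Dynamic surface control replaces the derivatives by filters \cite{DSC,HLD}. Yan and Hou \cite{YH}, following \cite{YJ}, treated a three-stage guidance and control model with neither derivatives nor filters. They used nested proportional loops with dynamic inversion, and applied the small-gain theorem of \cite{JTP} repeatedly with sufficiently large gains. A derivative-free law of another type is given in \cite{BR}, and small-gain designs are surveyed in \cite{JL}. Stabilizability under independent time-varying coefficients of known sign goes back to Wei \cite{Wei}. Freeman and Kokotovi\'c \cite{FK} observed that recursive robust designs can produce needlessly large local gains, and showed how to soften them. These are sufficiency results, and they do not determine how much control is necessary.

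The separation of time scales has also been studied directly. Explicit sufficient conditions are given in \cite{Subotic,CBD}, and \cite{PBD} removes the separation by a model-based feedforward term. Integrated and separated designs are compared for a known linear model in \cite{LSG}. Lower bounds are known for the peaking caused by fast poles \cite{Izm,SK,PS}, and learning to control a chain can have a cost exponential in its length \cite{Tsiamis}. None of these bounds concerns persistent gain errors. For such errors a bound on linear controllers would not settle the question, since nonlinear feedback can be strictly better \cite{BM}.

In this paper, the least peak control $U_{n}(\delta)$ is estimated for an integrator cascade with a relative gain error of size at most $\delta$ in every stage. The errors may vary arbitrarily in time, and the disturbance bound and output tolerance are normalized to one. The controller may be nonlinear, adaptive or discontinuous, and it may even know the past and present values of the errors and of the disturbance. It is proved that $\log U_{n}(\delta)$ has order $n^{2}$ for every fixed $\delta\in(0,1)$, and that
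\begin{equation}\nonumber
\log U_{n}(\delta)\sim n\log n+\frac{\pi^{2}}{16}\,\frac{n^{2}}{\log(1/\delta)}\qquad(n\to\infty,\ \delta\to0).
\end{equation}
The leading term as $\delta\to1$ is also found, for every $n\geq2$. The nested structure of \cite{YH}, with suitable gains, attains both leading terms. Thus the explosion of complexity can be avoided, but the growth $\exp(\Theta(n^{2}))$ of the control cannot. To our knowledge, neither this lower bound for arbitrarily small errors nor its sharp constant was known.

The main step compares two closed-loop trajectories that differ by one short gain pulse. Their difference defines a holomorphic function that behaves like a sensitivity function, although the controller is nonlinear. The maximum principle can then be used, in the spirit of the classical linear trade-offs \cite{FL}. The problem of extending a prescribed jet under bounds on all derivatives \cite{Petzsche} served as an analogy.

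Section \ref{sec:model} formulates the model. Section \ref{sec:main} proves the lower bounds, designs the nested laws, treats nonlinear drift and ends with the main theorem. Section \ref{sec:concl} concludes the paper.

\section{Model Derivation}\label{sec:model}
The model in \cite{YH} consists of stages $\dot{x}_{i}=f_{i}+g_{i}x_{i+1}+d_{i}$, and its commands essentially have the form $x_{i+1}^{*}=g_{i}^{-1}(-f_{i}-K_{i}(x_{i}-x_{i}^{*}))$. Consider $n\geq2$ such stages of equal dimension $m\geq1$. The drifts $f_{i}$ and the inner disturbances are omitted until Section \ref{sec:nonlinear}.

Suppose that the law inverts constant nominal matrices $\bar{g}_{i}$, while the true matrices are $g_{i}(t)$. Replace $x_{i}$ by $T_{i}x_{i}$, where $T_{i}=\bar{g}_{0}\cdots\bar{g}_{i-1}$, and put $G_{i}=T_{i}g_{i}T_{i+1}^{-1}$. The model becomes
\begin{equation}\label{chain}
\dot{x}_{0}=G_{0}(t)x_{1}+d(t),\qquad \dot{x}_{i}=G_{i}(t)x_{i+1}\quad(1\leq i<n),\qquad x_{n}=u.
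\end{equation}
Its state is $x=(x_{0},\dots,x_{n-1})$, and $x(0)=0$ unless otherwise stated. For $0\leq\delta<1$, an input $(G,d)$ is called \emph{admissible} if it is measurable and
\begin{equation}\nonumber
\|G_{i}(t)-I\|\leq\delta\quad(0\leq i<n),\qquad\|d(t)\|\leq1 .
\end{equation}
The \emph{nominal continuation} of an input after time $t_{0}$ has $G_{i}=I$ and $d=0$ for $t>t_{0}$.

In the new coordinates the law is the \emph{nested law}
\begin{equation}\label{nested}
x_{0}^{*}=0,\qquad x_{i+1}^{*}=-K_{i}(x_{i}-x_{i}^{*})\quad(0\leq i<n),\qquad u=x_{n}^{*},
\end{equation}
with constants $K_{i}>0$. Define $a_{0}=1$, $a_{i+1}=a_{i}/K_{i}$ and $X_{i}=a_{i}x_{i}$. Induction gives $a_{i}(x_{i}-x_{i}^{*})=X_{0}+\dots+X_{i}$, so (\ref{nested}) is equivalent to
\begin{equation}\label{sumzero}
X_{0}+X_{1}+\dots+X_{n}=0 .
\end{equation}

\section{Peak Control Bounds and Control Law Design}\label{sec:main}
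In this section, lower bounds are first derived for arbitrary controllers. Nested laws are then designed to match them.

\subsection{Concepts and Preliminaries}
A \emph{causal controller} assigns a measurable, locally bounded control $u$ to each admissible input, in such a way that two inputs which agree almost everywhere on $[0,t]$ receive controls which agree almost everywhere on $[0,t]$. This includes every deterministic static or dynamic feedback with a well-posed closed loop.

For a given controller, let $M_{i}$ be the supremum of $\operatorname{ess\,sup}_{t\geq0}\|x_{i}(t)\|$ over all admissible inputs. Define
\begin{equation}\nonumber
U_{n}(\delta)=\inf\{M_{n}:\ \text{the controller is causal and }M_{0}\leq1\}.
\end{equation}
Let $\Un(\delta)$ be the same infimum over nested laws. Then $U_{n}(\delta)\leq\Un(\delta)$, and both are nondecreasing in $\delta$. All bounds on them below are independent of $m$.

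For $E>0$, the substitution $x_{i}(t)\mapsto E^{i-1}x_{i}(Et)$ preserves (\ref{chain}) and admissibility. It transforms any causal controller into another, with
\begin{equation}\label{scaling}
(M_{0},M_{n})\mapsto(M_{0}/E,\ E^{n-1}M_{n}).
\end{equation}
For a nested law it multiplies every gain by $E$. In particular, the least peak control for the tolerance $\|x_{0}\|\leq\varepsilon$ is $\varepsilon^{1-n}U_{n}(\delta)$.

A nested law is called \emph{exponentially input-to-state stable} (ISS) if there are $C,\lambda>0$ with the following property. When $d=0$ and a signal $r=(r_{0},\dots,r_{n-1})$ is added to the right-hand side of (\ref{chain}), one has
\begin{equation}\nonumber
\|x(t)\|\leq Ce^{-\lambda t}\|x(0)\|+C\sup_{[0,t]}\|r\|
\end{equation}
for all admissible $G$ and all $x(0)$. This property is preserved by the scaling.

The first result is an estimate of the classical Landau--Kolmogorov type. It does not use the gain errors.

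\begin{theorem}\label{thm:basic}
Suppose that a causal controller has $M_{0}\leq1$ and $M_{n}<\infty$. Then all $M_{i}$ are finite, and for $0\leq i<L\leq n$,
\begin{equation}\label{basic}
M_{L}\geq\frac{(L-1)!}{e},\qquad M_{i}\leq12^{L}\left(\frac{e}{L}\right)^{L-i}M_{L}.
\end{equation}
\end{theorem}
\begin{proof}
Let all gains equal $I$ and let $d=\ee$, a constant unit vector. Then
$1\geq\langle\ee,x_{0}(t)\rangle\geq t-M_{L}t^{L}/L!$. Taking $t=1+1/L$ gives the first inequality.

Now take any admissible input, any $t_{0}$ and any unit vector $\ee$, and use the nominal continuation. The function $y(t)=\langle\ee,x_{0}(t_{0}+t)\rangle$ satisfies $y^{(i)}(0)=\langle\ee,x_{i}(t_{0})\rangle$ for $i<L$. Its Taylor polynomial of degree $L-1$ is bounded by $1+M_{L}/L!$ on $[0,1]$.

By Bernstein's inequality \cite[Ch.~4]{DL}, a polynomial of degree at most $j$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+2\sqrt2)^{j}$ on the ellipse $|z|+|z-1|\leq3$. This ellipse contains the unit disc, so the coefficients of the polynomial are at most $6^{j}$ in modulus. Hence
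\begin{equation}\nonumber
\frac{M_{i}}{i!}\leq6^{L-1}\left(1+\frac{M_{L}}{L!}\right)\leq6^{L-1}(eL+1)\frac{M_{L}}{L!}\leq12^{L}\frac{M_{L}}{L!}.
\end{equation}
The case $L=n$ proves finiteness. Finally, $L!/i!\geq(L!)^{(L-i)/L}\geq(L/e)^{L-i}$.
\end{proof}

\subsection{Lower Bounds for Arbitrary Controllers}
The following theorem is the central step. It says that the sequence $\log M_{i}$ cannot be touched from above by a parabola that is too flat.

\begin{theorem}\label{thm:key}
Let $\nu\geq1$, $R\geq2$, $N=\lceil\nu R\rceil$ and $\beta=\pi^{2}/8-\pi e^{-R}$. Assume that
\begin{equation}\label{lowcond}
\delta>4\cdot10^{4}\,\nu^{2}e^{3R-\beta\nu}.
\end{equation}
Consider any causal controller and any index $c$ with $N\leq c\leq n-N$ and $0<M_{c}<\infty$. Then there is no $\rho>0$ such that
\begin{equation}\label{parabola}
M_{c+k}\leq M_{c}\,\rho^{k}e^{k^{2}/(2\nu)}\qquad\text{for all }|k|\leq N.
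\end{equation}
\end{theorem}
\begin{proof}
Suppose that (\ref{parabola}) holds.

\emph{Step 1: two continuations.} Choose an admissible input, a time $t_{0}$ and a unit vector $\ee$ with $\langle\ee,x_{c}(t_{0})\rangle\geq\frac34M_{c}$. Put $\tau=e^{-R-1}<1/8$. Continue the input after $t_{0}$ in two ways. The first is nominal. The second is nominal except that $G_{c-1}=(1+\delta)I$ on $(t_{0},t_{0}+\tau/\rho]$. For each continuation, the functions
\begin{equation}\nonumber
y_{k}(t)=\frac{\langle\ee,x_{c+k}(t_{0}+t/\rho)\rangle}{M_{c}\rho^{k}},\qquad|k|\leq N,\quad t\geq0,
\end{equation}
satisfy $|y_{k}|\leq e^{k^{2}/(2\nu)}$ almost everywhere. Since $y_{0}(0)\geq3/4$ and $|\dot{y}_{0}|=|y_{1}|<2$, we have $y_{0}\geq1/2$ on $[0,\tau]$.

Let $\xi_{k}$ be $y_{k}$ for the second continuation minus $y_{k}$ for the first. By causality, $\xi_{k}(0)=0$ for $k<N$. Moreover,
\begin{equation}\label{difference}
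\dot{\xi}_{k}=\xi_{k+1}\quad(-N\leq k<N,\ k\neq-1),\qquad\dot{\xi}_{-1}=\xi_{0}+w,
\end{equation}
where $\delta/2\leq w\leq\delta$ on $[0,\tau]$ and $w=0$ afterwards.

\emph{Step 2: a sensitivity function.} For $\operatorname{Re}s>0$ we have $|\hat{\xi}_{k}(s)|\leq2e^{k^{2}/(2\nu)}/\operatorname{Re}s$. For $|s|\leq1/\tau$ and $0\leq t\leq\tau$ we have $\operatorname{Re}e^{-st}\geq e^{-1}\cos1>1/6$, and therefore $|\hat{w}(s)|\geq\delta\tau/12$. Write $s=e^{\zeta}$ with $\zeta=\sigma+\ii\theta$, and define
\begin{equation}\nonumber
S(\zeta)=s\hat{\xi}_{-1}(s)/\hat{w}(s),\qquad|\sigma|<R+1,\quad|\theta|<\pi/2 .
\end{equation}
This function is holomorphic. By (\ref{difference}), the quotient $s^{-k}\hat{\xi}_{k}/\hat{w}$ equals $S$ for $k<0$ and $S-1$ for $k\geq0$. Since $\operatorname{Re}s\geq\tau\cos\theta$, it follows that
\begin{equation}\label{Sbound}
|S(\zeta)-\mathbf{1}_{k\geq0}|\leq\frac{24}{\delta\tau^{2}\cos\theta}\,e^{-k\sigma+k^{2}/(2\nu)},\qquad|k|\leq N.
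\end{equation}

Let $Q$ be the rectangle $|\sigma|\leq R$, $|\theta|\leq\alpha$, where $\alpha=\pi/2-2/N>0$. For $\zeta\in Q$, let $k$ be an integer nearest to $\nu\sigma$. Then $|k|\leq N$ and
$-k\sigma+k^{2}/(2\nu)\leq-\nu\sigma^{2}/2+1/8$. On the circle of radius $1/N$ about $\zeta$, the cosine in (\ref{Sbound}) is at least $1/(2N)$, and the exponent is larger than at $\zeta$ by at most $1$. Cauchy's estimate and $48e^{9/8}<150$ give
\begin{equation}\label{Sprime}
|S'(\zeta)|\leq Be^{-\nu\sigma^{2}/2}\quad\text{on }Q,\qquad B=\frac{150N^{2}}{\delta\tau^{2}}.
\end{equation}
The same choice of $k$ in (\ref{Sbound}) gives
\begin{equation}\label{Sends}
|S(-R)|\leq Be^{-\nu R^{2}/2},\qquad|S(R)-1|\leq Be^{-\nu R^{2}/2}.
\end{equation}

\emph{Step 3: the maximum principle.} Put $b=\pi/(2\cosh R)\leq\pi e^{-R}$, and consider the harmonic function
\begin{equation}\nonumber
h(\zeta)=\tfrac12(\sigma^{2}-\theta^{2}+\alpha^{2})-b\cosh\sigma\cos\theta .
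\end{equation}
Clearly $h\leq\sigma^{2}/2$ on the horizontal sides of $Q$. The same holds on the vertical sides, because $\pi^{2}/4-\theta^{2}\leq\pi\cos\theta$ for $|\theta|\leq\pi/2$. (With $v=\pi/2-|\theta|$, this follows from $\sin v\geq v-v^{3}/6\geq v-v^{2}/\pi$.) By (\ref{Sprime}), the subharmonic function $\log|S'|+\nu h$ is at most $\log B$ on the boundary of $Q$, and hence on all of $Q$.

The quotient $(\cosh\sigma-1)/\sigma^{2}$ increases with $|\sigma|$. Thus $b(\cosh\sigma-1)\leq\pi\sigma^{2}/(2R^{2})\leq\sigma^{2}/2$ on $[-R,R]$. On this segment,
\begin{equation}\nonumber
\nu h\geq\nu(\alpha^{2}/2-b)\geq\beta\nu-\pi\nu/N\geq\beta\nu-\pi/2,
\end{equation}
so $|S'|\leq Be^{\pi/2-\beta\nu}$. Together with (\ref{Sends}) and $R^{2}/2>\beta$, this yields
\begin{equation}\nonumber
1\leq|S(-R)|+|1-S(R)|+\int_{-R}^{R}|S'(\sigma)|\,\mathrm{d}\sigma\leq11RBe^{-\beta\nu}.
\end{equation}
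That is, $\delta\leq1650RN^{2}e^{2R+2-\beta\nu}$. Since $N\leq1.5\nu R$ and $R^{3}\leq1.35e^{R}$, this contradicts (\ref{lowcond}).
\end{proof}

\begin{remark}
Theorem \ref{thm:key} forces a separation of time scales on every controller with finite positive peaks. Regard $\omega_{i}=M_{i+1}/M_{i}$ as the bandwidth of stage $i$. If $\omega_{i}/\omega_{i-1}\leq e^{1/\nu}$ for all $|i-c|<N$, then $\log M_{c+k}-k^{2}/(2\nu)$ is concave for $|k|\leq N$, and a supporting line at $k=0$ gives (\ref{parabola}). Hence, under (\ref{lowcond}), among any $2N-1$ consecutive ratios $\omega_{i}/\omega_{i-1}$ at least one exceeds $e^{1/\nu}$.
\end{remark}

The local obstruction is now turned into a bound on the control.

\begin{theorem}\label{thm:lower}
Let $\nu$, $R$ and $N$ be as in Theorem \ref{thm:key}. If (\ref{lowcond}) holds and $n\geq3N$, then
\begin{equation}\label{lowsmall}
\log U_{n}(\delta)\geq n\log N+\frac{(n-3N)^{2}}{2\nu}-8n .
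\end{equation}
Moreover, for all $n\geq2$ and $0\leq\delta<1$, with $\eta=1-\delta$,
\begin{equation}\label{lowlarge}
U_{n}(\delta)\geq\eta^{-n}(4\eta)^{-n(n-1)/2}.
\end{equation}
\end{theorem}
\begin{proof}
Take a causal controller with $M_{0}\leq1$ and $M_{n}<\infty$. All its peaks are finite and positive, by Theorem \ref{thm:basic} and because a constant nonzero $d$ moves $x_{0}$. Put $L=2N$, $\rho_{0}=L/(144e)$ and
\begin{equation}\nonumber
\psi(i)=\log M_{i}-i\log\rho_{0}-\frac{(i-L)^{2}}{2\nu},\qquad0\leq i\leq n .
\end{equation}
By (\ref{basic}), $M_{L}\geq(L/e)^{L}/(eL)\geq\rho_{0}^{L}$, so $\psi(L)\geq0$. For $i<N$ we have $12^{L}\leq144^{L-i}$, so (\ref{basic}) gives $M_{i}\leq\rho_{0}^{i-L}M_{L}$ and $\psi(i)<\psi(L)$. A maximizer $c$ of $\psi$ therefore satisfies $c\geq N$.

If $c\leq n-N$, then $\psi(c+k)\leq\psi(c)$ is exactly (\ref{parabola}) with $\rho=\rho_{0}e^{(c-L)/\nu}$, which is impossible. Thus $c>n-N$, and $\psi(c)\geq0$ gives
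\begin{equation}\nonumber
\log M_{c}\geq c\log\rho_{0}+(n-3N)^{2}/(2\nu).
\end{equation}
Using (\ref{basic}) once more, with $n$ in place of $L$, we get $M_{n}\geq12^{-n}\rho_{0}^{n-c}M_{c}$. Since $\rho_{0}/12=N/(864e)>e^{-8}N$, inequality (\ref{lowsmall}) follows.

For (\ref{lowlarge}), the input $G_{0}=\eta I$, $d=\ee$ gives $1\geq(1-\eta M_{1})t$ for all $t$. Hence $M_{1}/M_{0}\geq M_{1}\geq1/\eta$. Next we adapt the usual proof of Landau's inequality. Let $1\leq i<n$, and suppose that $\langle\ee,x_{i}(t_{0})\rangle=v>0$ on some trajectory. Continue nominally, except that $G_{i}=\eta I$. Then $\langle\ee,x_{i}(t_{0}+t)\rangle\geq v-\eta M_{i+1}t$, so $\langle\ee,x_{i-1}\rangle$ increases by at least $v^{2}/(2\eta M_{i+1})$. This increase is at most $2M_{i-1}$. Letting $v\to M_{i}$ gives
\begin{equation}\nonumber
\frac{M_{i+1}}{M_{i}}\geq\frac{1}{4\eta}\,\frac{M_{i}}{M_{i-1}}.
\end{equation}
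Thus $M_{i+1}/M_{i}\geq\eta^{-1}(4\eta)^{-i}$, and multiplication proves (\ref{lowlarge}).
\end{proof}

The obstruction also appears in stabilization without disturbance, even when the control is unrestricted.

\begin{theorem}\label{thm:overshoot}
Let $\nu$, $R$ and $N$ be as in Theorem \ref{thm:key}, with (\ref{lowcond}) and $n\geq2N$, and let $d=0$. Suppose that a causal controller, which may also depend on $x(0)$, guarantees $\|x(t)\|\leq A$ for all $t\geq0$, all $\|x(0)\|\leq1$ and all admissible $G$. Then $\log A\geq(n-2N)^{2}/(8\nu)$.
\end{theorem}
\begin{proof}
Define the peaks $M_{i}$ over these trajectories, so that $1\leq M_{i}\leq A$ for $i<n$. The proof of Theorem \ref{thm:key} applies without change. Let $i_{0}=\lfloor n/2\rfloor$, and let $c$ maximize $\log M_{i}-(i-i_{0})^{2}/(2\nu)$ over $0\leq i<n$. As in the preceding proof, $N\leq c\leq n-1-N$ is impossible. Hence $|c-i_{0}|\geq n/2-N$. Comparison with the value at $i_{0}$ gives $\log M_{c}\geq(c-i_{0})^{2}/(2\nu)$.
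\end{proof}

\subsection{Small-Gain-Based Control Law Design}
For small errors, the nominal closed-loop poles are placed in geometric progression. Let $\nu\geq1$ and $q=e^{-1/\nu}$, and put
\begin{equation}\nonumber
\tau_{l}=\frac{(1-q)q^{l-1}}{1-q^{n}}\quad(1\leq l\leq n),\qquad p(s)=\prod_{l=1}^{n}(1+\tau_{l}s)=\sum_{k=0}^{n}a_{k}s^{k}.
\end{equation}
By the $q$-binomial theorem, the corresponding gains are
\begin{equation}\label{gains}
K_{i}=\frac{a_{i}}{a_{i+1}}=q^{-i}\,\frac{(1-q^{i+1})(1-q^{n})}{(1-q)(1-q^{n-i})}.
\end{equation}
We have $a_{1}=\sum_{l}\tau_{l}=1$, $\tau_{1}\geq1/n$ and $\tau_{1}\geq1-q\geq1/(2\nu)$. Consequently,
\begin{equation}\label{gainfacts}
K_{i+1}\geq K_{i}/q,\qquad q^{i}K_{i}\leq4\nu^{2},\qquad1/a_{n}\leq n^{n}e^{n^{2}/(2\nu)}.
\end{equation}

\begin{theorem}\label{thm:uppersmall}
Assume that $1\leq\nu\leq n$ and
\begin{equation}\label{upcond}
200\,\nu^{2}e^{\pi^{2}\nu/8}\,\delta\leq1 .
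\end{equation}
Then the nested law with gains $2K_{i}$, where $K_{i}$ is given by (\ref{gains}), is exponentially ISS and satisfies
\begin{equation}\label{upsmall}
M_{0}\leq1,\qquad\log M_{n}\leq n\log n+\frac{n^{2}}{2\nu}+6n .
\end{equation}
\end{theorem}
\begin{proof}
We analyze the gains $K_{i}$ and rescale at the end.

\emph{Step 1: the nominal loop.} Write (\ref{chain}) as
\begin{equation}\nonumber
\dot{x}_{j-1}=x_{j}+W_{j}/a_{j},\qquad W_{j}=(G_{j-1}-I)X_{j}+\mathbf{1}_{j=1}\,d,\qquad1\leq j\leq n,
\end{equation}
and regard the $W_{j}$ as inputs. If only $W_{j}$ acts, then $\hat{x}_{k}=s^{k}\hat{x}_{0}-\mathbf{1}_{k\geq j}\,s^{k-j}\hat{W}_{j}/a_{j}$. Substitution into (\ref{sumzero}) shows that the transfer function from $W_{j}$ to $X_{k}$ is the scalar
\begin{equation}\nonumber
H_{kj}=\frac{1}{p(s)}\sum_{l\geq j}\frac{a_{k}a_{l}}{a_{j}}s^{k+l-j}\ \ (k<j),\qquad
H_{kj}=\frac{-1}{p(s)}\sum_{l<j}\frac{a_{k}a_{l}}{a_{j}}s^{k+l-j}\ \ (k\geq j).
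\end{equation}
These functions are strictly proper, and their poles lie in $(-\infty,-1]$. The first inequality in (\ref{gainfacts}) gives $a_{k}a_{l}/a_{j}\leq a_{k+l-j}$ in the first sum, and $a_{k}a_{l}/a_{j}\leq q^{k-j}a_{k+l-j}$ in the second. In both cases,
\begin{equation}\label{entries}
q^{-k/2}|H_{kj}(s)|\,q^{j/2}\leq q^{|k-j|/2}\,\frac{p(|s|)}{|p(s)|}.
\end{equation}

On the line $s=-\frac12+\ii\omega$,
\begin{equation}\label{line}
|1+\tau_{l}s|\geq(1-\tau_{l}/2)|1+\ii\tau_{l}\omega|,\qquad1+\tau_{l}|s|\leq(1+\tau_{l}/2)(1+\tau_{l}|\omega|).
\end{equation}
Also $\prod(1-\tau_{l}/2)\geq1/2$ and $\prod(1+\tau_{l}/2)\leq\sqrt{e}$. The function $\phi(\sigma)=\log(1+e^{\sigma})-\frac12\log(1+e^{2\sigma})$ is positive, even and decreasing in $|\sigma|$, and
\begin{equation}\nonumber
\phi(0)=\log\sqrt2,\qquad\int_{\mathbb{R}}\phi=2\left(\frac{\pi^{2}}{12}-\frac{\pi^{2}}{48}\right)=\frac{\pi^{2}}{8}.
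\end{equation}
For $\omega\neq0$ the points $\log(\tau_{l}|\omega|)$ have spacing $1/\nu$, so the sum of $\phi$ over them is at most $\phi(0)+\pi^{2}\nu/8$. Hence
$p(|s|)/|p(s)|\leq2\sqrt{2e}\,e^{\pi^{2}\nu/8}\leq5e^{\pi^{2}\nu/8}$ on the line.

Furthermore, $\sum_{k\in\mathbb{Z}}q^{|k|/2}=\coth\frac{1}{4\nu}\leq5\nu$. By (\ref{entries}), all absolute row and column sums of the matrix $(q^{-k/2}H_{kj}q^{j/2})$, and therefore its norm, are bounded on the line by
\begin{equation}\nonumber
\gamma=25\nu e^{\pi^{2}\nu/8}.
\end{equation}
Condition (\ref{upcond}) reads $8\nu\gamma\delta\leq1$.

\emph{Step 2: small gain.} For $T>0$ define
\begin{equation}\nonumber
\|y\|_{T}^{2}=\int_{0}^{T}e^{t-T}\|y(t)\|^{2}\,\mathrm{d}t,\qquad\mathcal{X}^{2}=\sum_{k=0}^{n}q^{-k}\|X_{k}\|_{T}^{2}.
\end{equation}
The closed loop is linear with bounded coefficients, so $\mathcal{X}$ is finite. Plancherel's theorem, applied to the inputs truncated at $T$, gives
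\begin{equation}\nonumber
\mathcal{X}\leq\gamma\Big(\sum_{j}q^{-j}\|W_{j}\|_{T}^{2}\Big)^{1/2}\leq\gamma(\delta\mathcal{X}+2).
\end{equation}
Thus $\mathcal{X}\leq4\gamma$.

\emph{Step 3: the output.} Expand $\sum_{l\geq j}a_{l}s^{l}$ as a sum over the subsets of $\{1,\dots,n\}$ with at least $j$ elements. Grouping the subsets by their $j$th smallest element $i$ gives
\begin{equation}\nonumber
H_{0j}(s)=\sum_{i=j}^{n}\frac{\lambda_{ji}}{\prod_{l\leq i}(1+\tau_{l}s)},\qquad\lambda_{ji}\geq0,\quad\sum_{i}\lambda_{ji}=H_{0j}(0)=1 .
\end{equation}
The impulse response $h_{j}$ of $H_{0j}$ is therefore a probability density. By (\ref{line}), $|H_{0j}|\leq2/|1+\ii\tau_{1}\omega|$ on the line, so $\int_{0}^{\infty}e^{t}h_{j}^{2}\,\mathrm{d}t\leq2/\tau_{1}\leq4\nu$. We have $\|h_{1}*d\|\leq1$ and $\sum_{j\geq1}q^{j}\leq\nu$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\nonumber
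\|x_{0}(T)\|\leq1+2\sqrt{\nu}\,\delta\sum_{j=1}^{n}\|X_{j}\|_{T}\leq1+2\nu\delta\mathcal{X}\leq2 .
\end{equation}

\emph{Step 4: the control.} For $1\leq k<n$ we have $\dot{X}_{k}=K_{k}G_{k}X_{k+1}$. Integrating the derivative of $e^{t-T}\|X_{k}\|^{2}$ and using (\ref{gainfacts}) yields
\begin{equation}\nonumber
\|X_{k}(T)\|^{2}\leq\|X_{k}\|_{T}^{2}+4K_{k}\|X_{k}\|_{T}\|X_{k+1}\|_{T}\leq(1+16\nu^{2})\mathcal{X}^{2}.
\end{equation}
Hence $\|X_{k}(T)\|\leq17\nu\gamma$ for all $k<n$, and (\ref{sumzero}) gives $\|u\|\leq17n\nu\gamma/a_{n}$. After the scaling (\ref{scaling}) with $E=2$, we have $M_{0}\leq1$ and
\begin{equation}\nonumber
M_{n}\leq2^{n-1}\cdot425\,n^{3}e^{\pi^{2}n/8}\cdot n^{n}e^{n^{2}/(2\nu)}\leq e^{6n}n^{n}e^{n^{2}/(2\nu)} .
\end{equation}

Finally, replace $d$ by an additive signal $r$ in all stages. For $x(0)=0$, the arguments of Steps 2 and 4, now including $k=0$, give $\|x(T)\|\leq C\|r\|_{T}$. For general $x(0)$, apply this bound to $x(t)-e^{-t}x(0)$, whose equation has an extra input of norm at most $Ce^{-t}\|x(0)\|$. This proves exponential ISS.
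\end{proof}

For large errors, a geometric sequence of gains is enough.

\begin{theorem}\label{thm:upperlarge}
Let $0\leq\delta<1$, $\eta=1-\delta$ and $K_{i}=\eta^{-1}(72/\eta)^{i}$. The nested law with gains $4K_{i}$ is exponentially ISS and satisfies
\begin{equation}\label{uplarge}
M_{0}\leq1,\qquad M_{n}\leq(4/\eta)^{n}(72/\eta)^{n(n-1)/2}.
\end{equation}
\end{theorem}
\begin{proof}
Again we analyze the gains $K_{i}$. For $0\leq i<n$, put $v_{i}=K_{i}G_{i}X_{i+1}$ and $D_{i}=\langle v_{i},X_{i+1}\rangle^{1/2}$, and let $D^{2}=\sum D_{i}^{2}$. From $\|G_{i}y-y\|\leq\delta\|y\|$ we obtain $\langle G_{i}y,y\rangle\geq\eta\|y\|^{2}$ and $\|G_{i}y\|^{2}\leq2\langle G_{i}y,y\rangle$. Thus $\eta K_{i}\|X_{i+1}\|^{2}\leq D_{i}^{2}$ and $\|v_{i}\|^{2}\leq2K_{i}D_{i}^{2}$, which imply
\begin{equation}\nonumber
\|X_{l+1}\|\leq6^{-l}D_{l},\qquad\|v_{i}\|\,\|X_{l+1}\|\leq6^{-(l-i)}D_{i}D_{l}\quad(i<l).
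\end{equation}

For $0\leq j<n$, let $z_{j}=X_{0}+\dots+X_{j}=-(X_{j+1}+\dots+X_{n})$. Put $V=\frac12\|z\|^{2}$ and $Z=\sum\|z_{j}\|\geq\|z\|$. Since $\sum_{k\geq0}(k+1)6^{-k}=36/25$, we have $Z\leq\frac{36}{25}D$. From $\dot{z}_{j}=d+v_{0}+\dots+v_{j}$ we get
\begin{equation}\nonumber
\dot{V}=-\sum_{i\leq l}(l-i+1)\langle v_{i},X_{l+1}\rangle+\sum_{j}\langle d,z_{j}\rangle\leq-\frac{14}{25}D^{2}+Z\leq-\frac{Z^{2}}{4}+Z .
\end{equation}
Hence $\|z\|\leq4$ at all times. This gives $\|x_{0}\|=\|z_{0}\|\leq4$ and $\|u\|=\|z_{n-1}\|/a_{n}\leq4\prod K_{i}$. Now apply (\ref{scaling}) with $E=4$. With $r$ in place of $d$, the same computation gives $\dot{V}\leq-\|z\|^{2}/4+C\|z\|\|r\|$, which proves exponential ISS.
\end{proof}

\subsection{Nonlinear Cascades}\label{sec:nonlinear}
Now restore the drifts and the inner disturbances:
\begin{equation}\label{nonlinear}
\dot{x}_{i}=f_{i}(t,x_{0},\dots,x_{i})+G_{i}(t)x_{i+1}+d_{i}(t),\qquad0\leq i<n,\quad x(0)=0 .
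\end{equation}
Assume that each $f_{i}$ is continuous and locally Lipschitz in the state, that $(G,d_{0})$ is admissible, and that, for a constant $C_{f}$,
\begin{equation}\nonumber
\|f_{i}\|\leq C_{f}(\|x_{0}\|+\dots+\|x_{i}\|),\qquad\|d_{i}\|\leq C_{f}\quad(i\geq1).
\end{equation}
A causal controller may now know $f$ and observe $G$ and all the measurable signals $d_{i}$. Let $U^{f}(\varepsilon)$ be the least peak control with which such controllers guarantee $\|x_{0}\|\leq\varepsilon$.

\begin{theorem}\label{thm:nonlinear}
For every system (\ref{nonlinear}) satisfying these assumptions,
\begin{equation}\nonumber
\lim_{\varepsilon\to0}\varepsilon^{n-1}U^{f}(\varepsilon)=U_{n}(\delta).
\end{equation}
Moreover, take a law supplied by Theorem \ref{thm:uppersmall} or \ref{thm:upperlarge}, with peak $M_{n}$ on (\ref{chain}), and fix $\vartheta\in(0,1)$. After its gains are divided by $\vartheta\varepsilon$, this law guarantees $\|x_{0}\|\leq\varepsilon$ and $\varepsilon^{n-1}\|u\|\leq\vartheta^{1-n}M_{n}+O(\varepsilon)$ on (\ref{nonlinear}) for all sufficiently small $\varepsilon$.
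\end{theorem}
\begin{proof}
Constants $C$ below are independent of $\varepsilon\leq1$. In the variables $\varepsilon^{i-1}x_{i}(\varepsilon t)$, again denoted by $x_{i}$, the tolerance is $1$. System (\ref{nonlinear}) becomes (\ref{chain}) with $d=d_{0}$ and an additive term satisfying $\|r\|\leq C\varepsilon(1+\|x\|)$. Let $u=Fx$ be an exponentially ISS nested law, which exists by Theorem \ref{thm:upperlarge}.

Take a causal controller for (\ref{chain}) with $M_{0}\leq1$ and $M_{n}=U<\infty$. Rescale it so that its peaks are at most $\vartheta$ and $\vartheta^{1-n}U$. Its state $\chi$ and control $u_{\chi}$ can be computed causally, and $\chi$ is uniformly bounded by Theorem \ref{thm:basic}. Apply $u=u_{\chi}+F(x-\chi)$ to the nonlinear system. Then $x-\chi$ obeys the closed loop of $F$ with input $r$, so
\begin{equation}\nonumber
\sup_{[0,T]}\|x-\chi\|\leq C\varepsilon\Big(1+\sup_{[0,T]}\|x-\chi\|\Big).
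\end{equation}
For small $\varepsilon$ this gives $\|x-\chi\|\leq C\varepsilon$, and therefore $\|x_{0}\|\leq1$ and $\|u\|\leq\vartheta^{1-n}U+C\varepsilon$. Letting $\vartheta\to1$ and $U\to U_{n}(\delta)$ bounds the upper limit. If the rescaled controller is itself an exponentially ISS nested law, choose it as $F$. Then $u=Fx$, which proves the second assertion.

Conversely, take a controller for the rescaled nonlinear system with $\|x_{0}\|\leq1$ and $\|u\|\leq U\leq U_{n}(\delta)+1$. Continue any input after any $t_{0}$ with $G_{i}=I$ and $d_{i}=0$. Gronwall's inequality gives $\|x(t_{0}+t)\|\leq C(1+\|x(t_{0})\|)$ for $0\leq t\leq1$. On this interval, $x_{0}(t_{0}+t)$ therefore differs from $\sum_{i<n}x_{i}(t_{0})t^{i}/i!$ by at most $C+C\varepsilon\|x(t_{0})\|$. All norms on polynomials of degree less than $n$ are equivalent, so $\|x(t_{0})\|\leq C+C\varepsilon\|x(t_{0})\|$. For small $\varepsilon$, it follows that $\|x\|\leq C$ and $\|r\|\leq C\varepsilon$ on every trajectory.

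A controller for (\ref{chain}), with state $\chi$, can now simulate this nonlinear closed loop with $d_{0}=d$ and $d_{i}=0$ for $i\geq1$, and apply $u+F(\chi-x)$. Then $\|\chi-x\|\leq C\varepsilon$. By (\ref{scaling}), $U_{n}(\delta)\leq(1+C\varepsilon)^{n-1}(U+C\varepsilon)$, which bounds the lower limit.
\end{proof}

\subsection{The Least Peak Control}
Combining the lower bounds with the two designs gives the main theorem.

\begin{theorem}\label{thm:main}
Consider system (\ref{chain}) with $m\geq1$ and $0<\delta<1$, and put $\ell=\log(1/\delta)$. The following statements hold, uniformly in $m$, both for $U=U_{n}(\delta)$ and for $U=\Un(\delta)$.
\begin{enumerate}
\item[(a)] As $n\to\infty$ and $\delta\to0$, at any relative rate,
\begin{equation}\nonumber
\log U=(1+o(1))\left(n\log n+\frac{\pi^{2}n^{2}}{16\,\ell}\right).
\end{equation}
\item[(b)] For all $n\geq2$ and all $\delta$,
\begin{equation}\nonumber
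\left|\log U-\frac{n(n+1)}{2}\log\frac{1}{1-\delta}\right|\leq3n^{2}.
\end{equation}
\item[(c)] There are absolute constants $c_{1},c_{2}>0$ such that, for all $n\geq4$ and all $\delta$,
\begin{equation}\nonumber
c_{1}\leq\frac{\log U}{n\log n+n^{2}\log(1+1/\ell)}\leq c_{2}.
\end{equation}
\end{enumerate}
For $\delta=0$, both quantities satisfy $\log U=n\log n+O(n)$.
\end{theorem}
\begin{proof}
It suffices to bound $U_{n}$ from below and $\Un$ from above. The case $\delta=0$ follows from (\ref{basic}) and from (\ref{upsmall}) with $\nu=n$. Statement (b) follows from (\ref{lowlarge}) and (\ref{uplarge}).

For (a), fix $\epsilon\in(0,1)$. When $\delta$ is small, $\nu=\min\{n,\,8(1-\epsilon)\ell/\pi^{2}\}$ satisfies the assumptions of Theorem \ref{thm:uppersmall}. Hence
\begin{equation}\nonumber
\log\Un\leq n\log n+\frac{\pi^{2}n^{2}}{16(1-\epsilon)\ell}+7n .
\end{equation}
If $\ell\geq n/\sqrt{\log n}$, then $n^{2}/\ell=o(n\log n)$, and $U_{n}\geq(n-1)!/e$ is the required lower bound. Otherwise $n/\ell\to\infty$. Fix $R\geq2$ and take $\nu=(1+\epsilon)\ell/\beta$, which satisfies (\ref{lowcond}) for small $\delta$. Then $\ell\leq N=o(n)$ and
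$n\log n-n\log N\leq n\log(n/\ell)=o(n^{2}/\ell)$. By (\ref{lowsmall}),
\begin{equation}\nonumber
\log U_{n}\geq n\log n+(1-o(1))\frac{\beta n^{2}}{2(1+\epsilon)\ell}.
\end{equation}
Letting $\epsilon\to0$ and $R\to\infty$, so that $\beta\to\pi^{2}/8$, proves (a).

For (c), note first that $\log U_{n}\geq\log((n-1)!/e)\geq c_{3}n\log n$ for $n\geq4$, with an absolute $c_{3}>0$. Choose an absolute $\delta_{0}\in(0,e^{-2}]$ so small that two conditions hold for all $\delta\leq\delta_{0}$: inequality (\ref{lowcond}) with $R=2$ and $\nu=2\ell$, and inequality (\ref{upcond}) with $\nu=\min\{n,\ell/2\}$. This is possible because $\beta>0.8$ for $R=2$ and $\pi^{2}/16<1$.

Let $\delta\leq\delta_{0}$. Then $\log(1+1/\ell)$ is comparable to $1/\ell$, and (\ref{upsmall}) gives the upper bound. Also $\log U_{n}\geq n^{2}/(16\ell)-8n$. Indeed, this follows from (\ref{lowsmall}) and $N\leq5\ell$ when $n\geq30\ell$, and the right-hand side is negative otherwise. The term $8n$ is absorbed by using $\log U_{n}\geq c_{3}n\log n$.

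Let $\delta>\delta_{0}$. Then $\log(1+1/\ell)$ is comparable to $1+\log\frac{1}{1-\delta}$, and (b) gives the upper bound. Monotonicity and the preceding case give $\log U_{n}(\delta)\geq\log U_{n}(\delta_{0})\geq c_{4}n^{2}$, with an absolute $c_{4}>0$. This absorbs the term $3n^{2}$ in the lower bound of (b).
\end{proof}

\begin{remark}
Compared with the requirement in \cite{YH} that the gains be large enough, Theorems \ref{thm:uppersmall} and \ref{thm:upperlarge} give explicit gains for any number of stages. Theorem \ref{thm:main} shows that command derivatives, filters and adaptation cannot lower the leading term of the logarithm of the peak in either limit. For three stages, (b) gives a least peak of exact order $(1-\delta)^{-6}$ as $\delta\to1$, and the nested law is within a constant factor of it.
\end{remark}

\begin{remark}
The lower bounds use independent errors in the different stages, with no limit on their rate of change. They make no claim about constant unknown gains. Bound (\ref{lowsmall}) has large constants and is informative only for long cascades. The vehicle model of \cite{YH}, with its state-dependent inversion and quadratic drift, is outside the assumptions of Theorem \ref{thm:nonlinear}.
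\end{remark}

\section{Conclusions}\label{sec:concl}
This paper determines, on the logarithmic scale, the least peak control of an integrator cascade with arbitrarily time-varying gain errors in every stage. Any fixed error bound in $(0,1)$ raises it from $\exp(n\log n+O(n))$ to $\exp(\Theta(n^{2}))$, even when all causal controllers are admitted. The leading term of the exponent is found for small errors in long cascades and for errors close to one, and nested proportional loops attain it in both cases. The results carry over to strict-feedback cascades with linearly bounded drift as the output tolerance tends to zero. For a fixed intermediate $\delta$, the exact coefficient of $n^{2}$, and whether nested loops attain it, remain open.

\begin{thebibliography}{99}
\bibitem{KKK}
Krsti\'c, M., Kanellakopoulos, I., and Kokotovi\'c, P. V., \textit{Nonlinear and Adaptive Control Design}, New York: Wiley, 1995.
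\bibitem{DSC}
Swaroop, D., Hedrick, J. K., Yip, P. P., and Gerdes, J. C., ``Dynamic surface control for a class of nonlinear systems,'' \textit{IEEE Transactions on Automatic Control}, Vol. 45, No. 10, 2000, pp. 1893-1899.
\bibitem{HLD}
Hou, M. Z., Liang, X. L., and Duan, G. R., ``Adaptive block dynamic surface control for integrated missile guidance and autopilot,'' \textit{Chinese Journal of Aeronautics}, Vol. 26, No. 3, 2013, pp. 741-750.
\bibitem{YH}
Yan, H., and Hou, M. Z., ``Three-dimensional integrated guidance and control based on small-gain theorem,'' arXiv preprint, February 2014.
\bibitem{YJ}
Yan, H., and Ji, H. B., ``Integrated guidance and control for dual-control missiles based on small-gain theorem,'' \textit{Automatica}, Vol. 48, No. 10, 2012, pp. 2686-2692.
\bibitem{JTP}
Jiang, Z. P., Teel, A. R., and Praly, L., ``Small-gain theorem for ISS systems and applications,'' \textit{Mathematics of Control, Signals, and Systems}, Vol. 7, No. 2, 1994, pp. 95-120.
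\bibitem{BR}
Bechlioulis, C. P., and Rovithakis, G. A., ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \textit{Automatica}, Vol. 50, No. 4, 2014, pp. 1217-1226.
\bibitem{JL}
Jiang, Z. P., and Liu, T., ``Three decades of the nonlinear ISS small-gain theorem: Theory, methodologies and applications,'' arXiv:2612.33852, 2026.
\bibitem{Wei}
Wei, K., ``Quadratic stabilizability of linear systems with structural independent time-varying uncertainties,'' \textit{IEEE Transactions on Automatic Control}, Vol. 35, No. 3, 1990, pp. 268-277.
\bibitem{FK}
Freeman, R. A., and Kokotovi\'c, P. V., ``Design of `softer' robust nonlinear control laws,'' \textit{Automatica}, Vol. 29, No. 6, 1993, pp. 1425-1437.
\bibitem{Subotic}
Suboti\'c, I., Gro{\ss}, D., Colombino, M., and D\"orfler, F., ``A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems,'' \textit{IEEE Transactions on Automatic Control}, Vol. 66, 2021, pp. 5909-5924.
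\bibitem{CBD}
Cothren, L., Bullo, F., and Dall'Anese, E., ``Online feedback optimization and singular perturbation via contraction theory,'' arXiv:2310.07966.
\bibitem{PBD}
Picallo, M., Bolognani, S., and D\"orfler, F., ``Sensitivity-conditioning: Beyond singular perturbation for control design on multiple time scales,'' arXiv:2101.04367.
\bibitem{LSG}
Levy, M., Shima, T., and Gutman, S., ``Linear quadratic integrated versus separated autopilot-guidance design,'' \textit{Journal of Guidance, Control, and Dynamics}, Vol. 36, No. 6, 2013, pp. 1722-1730.
\bibitem{Izm}
Izmailov, R. N., ``The `peak' effect in stationary linear systems with scalar inputs and outputs,'' \textit{Automation and Remote Control}, Vol. 48, 1987, pp. 1018-1024.
\bibitem{SK}
Sussmann, H. J., and Kokotovi\'c, P. V., ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \textit{IEEE Transactions on Automatic Control}, Vol. 36, No. 4, 1991, pp. 424-440.
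\bibitem{PS}
Polyak, B. T., and Smirnov, G., ``Large deviations for non-zero initial conditions in linear systems,'' \textit{Automatica}, Vol. 74, 2016, pp. 297-307.
\bibitem{Tsiamis}
Tsiamis, A., Ziemann, I., Morari, M., Matni, N., and Pappas, G. J., ``Learning to control linear systems can be hard,'' arXiv:2205.14035, 2022.
\bibitem{BM}
Blanchini, F., and Megretski, A., ``Robust state feedback control of LTV systems: Nonlinear is better than linear,'' \textit{IEEE Transactions on Automatic Control}, Vol. 44, No. 4, 1999, pp. 802-807.
\bibitem{FL}
Freudenberg, J. S., and Looze, D. P., ``Right half plane poles and zeros and design tradeoffs in feedback systems,'' \textit{IEEE Transactions on Automatic Control}, Vol. 30, No. 6, 1985, pp. 555-565.
\bibitem{Petzsche}
Petzsche, H.-J., ``On E. Borel's theorem,'' \textit{Mathematische Annalen}, Vol. 282, 1988, pp. 299-313.
\bibitem{DL}
DeVore, R. A., and Lorentz, G. G., \textit{Constructive Approximation}, Berlin: Springer, 1993.
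\end{thebibliography}
\end{document}
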